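\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\ep}{\operatorname{ep}}
\newcommand{\EE}{\mathbb{E}}
\allowdisplaybreaks[1]

\begin{document}
\title{Lattice codes for the degraded Gaussian multiple-access relay channel: where the cut-set bound can and cannot be approached}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Song and Devroye gave a lattice scheme for the Gaussian multiple-access relay channel in which the relay decodes a sum of codewords. We ask how far their rate region can be enlarged. We study the physically degraded two-source channel with unit gains, fixed powers $P_1,P_2,P_R$, and noise variances $N$ at the relay and $kN$ at the destination, for fixed $k>1$ and small $N$. Its capacity region is known when $P_R\ge(k-1)(P_1+P_2)$. For an explicit range of relay powers below this threshold, we show that the whole capacity region is within $\frac12\log(1+N/P_i)$ bit, for source $i$, of a pentagon. In the other direction, whenever the cut-set region below the threshold is not this pentagon, some of its points stay a constant distance from the capacity region as $N\to0$. When $P_R\le(k-1)P_1$, both behaviors occur on one arc of the cut-set boundary: the distance to the capacity region is of exact order $N$ at points near one end, and is bounded away from zero at points near the other. For independent noises, the achievability results are unchanged, and the converses hold for all codes whose relay signal is, with high probability, a function of the messages.
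\end{abstract}

\begin{IEEEkeywords}
lattice codes, multiple-access relay channel, degraded channel, compute and forward, cut-set bound
\end{IEEEkeywords}

\section{Introduction}

In the multiple-access relay channel (MARC), two sources send independent messages to one destination with the help of a relay. Song and Devroye \cite[Theorem 10]{SD} proposed a nested lattice scheme for the Gaussian MARC in which the relay decodes only a sum of the two codewords. They noted that the benefit of doing so must be weighed against the coherent gain available to a relay that decodes both messages \cite[Remark 4]{SD}. This paper studies how much can be achieved on their channel by any relay that decodes a function of the messages.

\subsection{Goal and motivation}

A decoding relay removes its own noise, so the performance of such a scheme does not depend on how the relay noise is correlated with the destination noise. When the relay is the better receiver, every such scheme is therefore limited by the capacity region of the physically degraded channel.

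With one source, Decode-and-Forward (DF) meets the cut-set bound of the degraded channel \cite{CEG}. With two sources, the cut-set bound can ask for more. The signal of source 2 must be proportional to the part of the relay signal that depends on message 2, and it must still bring new information to the relay. The relay must then transmit that part without knowing it. We show that a decoded lattice sum makes this possible at high signal-to-noise ratio. We also show that near the maximal sum rate no code can meet all the demands that the cut-set bound makes.

\subsection{Related work}

{\bf The MARC.} The DF region is given in \cite{KGG}. The closest earlier work on the degraded Gaussian MARC is that of Sankar, Mandayam and Poor \cite{SMP}. They evaluate the cut-set bound for independent sources, give conditions under which DF attains the sum capacity, and find the capacity region when the link into the relay is the bottleneck. All our results concern the complementary case. Compute-and-Forward on a half-duplex MARC is studied in \cite{EZV}.

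{\bf Lattice codes.} We use nested lattice codes \cite{EZ}, decoding of sums \cite{NG}, the lattice chains of \cite{NCL}, and the lattice list decoder of \cite{SD}. Recovery of the real sum of codewords appears in \cite{Nazer}. Subtracting a known signal modulo a lattice is the dirty-paper technique, used for multiple access in \cite{PZEK}. Linear filtering of noisy observations at a relay is studied in \cite{EMZ}. Our relay instead filters decoded sums, to which one source contributes copies of its future codewords.

{\bf Converses.} The cut-set bound is known to be loose for Gaussian relay channels with independent noises \cite{WO,EGN}. That looseness disappears for a degraded channel with one source, so a different obstruction is needed here. We use Talagrand's transportation inequality \cite{Tal} to replace nearly Gaussian signals by Gaussian ones, an idea applied to interference channels by Polyanskiy and Wu \cite{PW}.

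\subsection{Contributions and outline}

Section \ref{sec:prelim} defines the degraded channel and describes its cut-set region. The powers and the noise ratio are fixed throughout.
\begin{itemize}
\item {\bf The whole region, for a strong relay.} Under the explicit condition \eqref{eq:strong}, Theorem \ref{thm:pent} determines the capacity region to within $\frac12\log(1+N/P_i)$ bit for source $i$, with no loss in the sum rate.
\item {\bf Part of the boundary, for a weak relay.} Under conditions \eqref{eq:weak} and \eqref{eq:arccond}, Theorem \ref{thm:arc} reaches points of the cut-set boundary to within $O(N)$. Theorem \ref{thm:orderN} shows that no code improves this order. Neither DF nor the scheme of \cite{SD} approaches these points or the corners in Theorem \ref{thm:pent} (Proposition \ref{prop:DF}).
\item {\bf A gap that does not vanish.} Under \eqref{eq:weak}, Theorem \ref{thm:gap} shows that some cut-set points stay a constant distance from the capacity region as $N\to0$.
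\end{itemize}

\section{Preliminaries, Notation, and the Cut-Set Region}
\label{sec:prelim}

Logarithms are to base 2. We write $C(x)=\frac12\log(1+x)$ and, for $|x|\le1$, $\bar x=\sqrt{1-x^2}$.

\subsection{Lattice codes}

A sequence of lattices $\Lambda\subset\mathbb R^n$ with Voronoi regions $\mathcal V$ has {\it level} $q$ if $\Vol(\mathcal V)^{2/n}\to2\pi eq$. It is {\it Rogers good} if the ratio of its covering radius to its effective radius tends to one. If it is {\it Poltyrev good}, then for each $v<q$ an $\mathcal N(0,vI)$ vector falls outside $\mathcal V$ with exponentially small probability. The crypto lemma \cite{EZ} states that if $U$ is uniform on $\mathcal V$, then so is $(x+U)\bmod\Lambda$ for every $x$.

\begin{lemma}[Good chains {\cite[Theorem 2]{NCL}}]
\label{lem:chain}
For any $q_1\ge\dots\ge q_m>\nu>0$ there is a sequence of chains $\Lambda_1\subseteq\dots\subseteq\Lambda_m\subseteq\Lambda_c$ with these levels, in which all lattices are Poltyrev good and $\Lambda_1,\dots,\Lambda_m$ are Rogers good.
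\end{lemma}

Consider a fixed number of vectors, uniform on the Voronoi regions of Rogers good lattices and independent of each other and of the other variables under consideration. The {\it Gaussian model} replaces each by an $\mathcal N(0,qI)$ vector, where $q$ is its level. The following comparison is standard \cite{EZ}.

\begin{lemma}[Gaussian model]
\label{lem:model}
The probability of any event is at most $e^{o(n)}$ times its probability in the Gaussian model.
\end{lemma}
\begin{proof}
Each uniform density equals $(2\pi eq)^{-n/2}e^{o(n)}$ and is supported in a ball of radius $\sqrt{n(q+o(1))}$. On this ball the Gaussian density is at least $(2\pi eq)^{-n/2}e^{-o(n)}$.
\end{proof}

This gives two decoding rules for a node that holds linear combinations of such vectors, Gaussian codewords and noise. Each rule has exponentially small error probability in the Gaussian model, and hence in the actual system.
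\begin{itemize}
\item[(G)] A message carried by i.i.d.\ Gaussian codebooks can be decoded, by a threshold test on the information density, at any rate below the mutual information in the Gaussian model.
\item[(L)] A vector in a known coset of a Poltyrev good lattice can be recovered if it has a linear estimate whose error variance in the Gaussian model is below the level of the lattice.
\end{itemize}

\subsection{The channel}

The channel is
\[
Y_R=X_1+X_2+Z_R,\qquad Y_D=X_1+X_2+X_R+Z_D,
\]
with white Gaussian noises of variances $N$ and $kN$, $k>1$. It is physically degraded: $Z_D-Z_R$ is independent of $Z_R$. Source $i$ maps an independent uniform message $W_i$ to a codeword. Each relay symbol is a function of the earlier relay outputs. The average power constraints are $P_1,P_2,P_R>0$, and $P=P_1+P_2$. Let $\mathcal C_N$ be the capacity region under average error probability.

\begin{remark}
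\label{rem:indep}
Suppose instead that the noises are independent, as in \cite{SD}. Let $\mathcal D_N$ be the closure of the rates achieved by codes whose relay sequence equals a function of $(W_1,W_2)$ with probability tending to one. Replacing the relay sequence by that function changes the error probability by $o(1)$, whatever the joint law of the noises. Hence $\mathcal D_N\subseteq\mathcal C_N$. All codes constructed below are of this kind, so every theorem in this paper also holds with $\mathcal D_N$ in place of $\mathcal C_N$.
\end{remark}

\subsection{The cut-set region}

The cut-set region \cite{SMP} consists of the nonnegative pairs for which some input law satisfies
\[
\sum_{i\in\mathcal S}R_i\le\min\{I(X_{\mathcal S};Y_R|X_{\mathcal S^c},X_R,Q),\ I(X_{\mathcal S},X_R;Y_D|X_{\mathcal S^c},Q)\}
\]
for all nonempty $\mathcal S\subseteq\{1,2\}$. The law must meet the power constraints, with $X_1,X_2$ independent given the time-sharing variable $Q$.

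If $P_R\ge(k-1)P$, then $\mathcal C_N$ is the capacity region of the multiple-access channel into the relay \cite{SMP}. {\it From now on we assume $P_R<(k-1)P$.} Define $\kappa>0$, $s^*$ and $C_\Sigma$ by
\[
(k-1)P=(1+2\kappa+k\kappa^2)P_R,\qquad s^*=P-\kappa^2P_R,\qquad C_\Sigma=C(s^*/N).
\]
Then
\begin{equation}
ks^*=P+P_R+2\kappa P_R=s^*+(1+\kappa)^2P_R. \label{eq:sstar}
\end{equation}
The number $C_\Sigma$ is the cut-set bound, and the capacity, for a single source of power $P$ \cite[Theorem 5]{CEG}. So the cut-set region, and with it $\mathcal C_N$, lies in
\[
\mathcal P_N=\{(R_1,R_2)\ge0:\ R_i\le C(P_i/N),\ R_1+R_2\le C_\Sigma\}.
\]
We call the relay {\it weak} if
\begin{equation}
P_2\big(P_R-(k-1)P_1\big)<\kappa^2P_R^2. \label{eq:weak}
\end{equation}
This holds in particular when $P_R\le(k-1)P_1$.

Let $r_0=\sqrt{(P_R-(k-1)P_1)^+}$. For $r_0\le r<\sqrt{P_R}$ put $r_1=\sqrt{P_R-r^2}$, let $u\ge0$ solve $(k-1)(P_1-u^2)=(u+r_1)^2$, and set
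\[
p=P_1-u^2,\qquad s=p+\frac{(\sqrt{P_2}+r)^2}{k},\qquad \tau=\sqrt{P_2}-\frac{ur}{r_1}.
\]
Here $r^2$ is the relay power given to source 2. Define
\[
A_N(r)=\big(C(p/N),\ C(s/N)-C(p/N)\big),
\]
and let $d_N(r)$ be the distance from $A_N(r)$ to $\mathcal C_N$ in the maximum norm.

\begin{lemma}[Shape of the cut-set region]
\label{lem:shape}
(a) If \eqref{eq:weak} fails for both labelings of the sources, the cut-set region is $\mathcal P_N$.

(b) If \eqref{eq:weak} holds, there is $r^*\in(r_0,\sqrt{P_R})$ with $s(r^*)=s^*$ such that, for each $r\in(r_0,r^*]$, we have $u,\tau>0$, and $A_N(r)$ is in the cut-set region for all small $N$.
\end{lemma}
\begin{proof}
(a) Take full-power Gaussian inputs with $X_1$ independent of $(X_2,X_R)$ and $\EE X_2X_R=\kappa P_R$. Then $\Var(X_R|X_2)\ge(k-1)P_1$. Both bounds on $R_1$ are at least $C(P_1/N)$, and both bounds on the sum equal $C_\Sigma$. By the chain rule and independence, both bounds on $R_2$ are at least $C_\Sigma-C(P_1/N)\ge0$. This gives one corner of $\mathcal P_N$. Exchange the sources and time-share.

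(b) We have $ks=P+P_R+2c(r)$, where
\begin{equation}
c(r)=ur_1+r\sqrt{P_2}=(u/r_1)P_R+r\tau. \label{eq:c}
\end{equation}
As $r$ grows, $u$ and $u/r_1$ increase and $\tau$ decreases. At $\hat r=\sqrt{P_RP_2/P}>r_0$, equation \eqref{eq:sstar} gives $u/r_1=\kappa$. Hence $\tau(\hat r)>0$, since $\kappa^2P_R<P$, and $c(\hat r)>\kappa P_R$. On $(r_0,\hat r]$ we have $c'=u'r_1+\tau>0$. If $r_0=0$, then $c(r_0)=(u/r_1)P_R<\kappa P_R$. If $r_0>0$, then $c(r_0)=r_0\sqrt{P_2}<\kappa P_R$ by \eqref{eq:weak}. Let $r^*\in(r_0,\hat r)$ solve $c(r^*)=\kappa P_R$.

For independent standard Gaussians $\xi_0,\xi_1,\xi_2$ take
\begin{equation}
X_1=\sqrt p\,\xi_0+u\xi_1,\qquad X_2=\sqrt{P_2}\,\xi_2,\qquad X_R=r_1\xi_1+r\xi_2. \label{eq:triple}
\end{equation}
Both bounds on $R_1$ equal $C(p/N)$. The bounds on the sum are $C(s/N)\le C_\Sigma$ and $C((P-c^2/P_R)/N)\ge C_\Sigma$. The covariance is nonsingular, so both bounds on $R_2$ diverge as $N\to0$, while the second coordinate of $A_N(r)$ stays bounded.
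\end{proof}

\begin{lemma}[A quadratic identity]
\label{lem:id}
Assume \eqref{eq:weak} and fix $r\in(r_0,r^*]$. Define the positive numbers
\[
\kappa_1=\frac u{r_1},\qquad\lambda=\frac r{\sqrt{P_2}},\qquad\alpha_2=\frac{\tau}{r(1+\kappa_1)},\qquad\alpha_1=\frac{1+\alpha_2}{\kappa_1}.
\]
Let $X_R=F+H$ in an inner product space, where $X_1$ and $F$ are orthogonal to $X_2$ and $H$. Then
\begin{align}
0={}&\alpha_1\big(\|X_1-\kappa_1F\|^2-p\big)+\alpha_2\big(\|X_1+F\|^2-kp\big)+\big(\|X_1+X_2+X_R\|^2-ks\big)\nonumber\\
&+\lambda^{-1}\|H-\lambda X_2\|^2+(1+\alpha_1+\alpha_2)\big(P_1-\|X_1\|^2\big)\nonumber\\
&+(1+\lambda)\big(P_2-\|X_2\|^2\big)+(1+\lambda^{-1})\big(P_R-\|X_R\|^2\big). \label{eq:id}
\end{align}
\end{lemma}
\begin{proof}
Expand the squares and use $\alpha_1\kappa_1=1+\alpha_2$ and $\alpha_1\kappa_1^2+\alpha_2=1/\lambda$. All norms and inner products cancel. The remaining constant is zero because every term vanishes for \eqref{eq:triple} with $H=r\xi_2$.
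\end{proof}

Apply \eqref{eq:id} to a cut-set law, centered given $Q$, with $H=\EE[X_R|X_2,Q]$. If $R_1\ge C(p/N)$, the first two terms are nonnegative, so $R_1+R_2\le C(s/N)$. Thus the points in Lemma \ref{lem:shape}(b) lie on the boundary of the cut-set region. They form an arc which meets the line $R_1+R_2=C_\Sigma$ at $r=r^*$.

\section{Achievability: Forwarding Filtered Lattice Sums}

\subsection{The lattice scheme}

The relay passes its decoded sums through a first-order filter, chosen so that the direct and relayed paths together are all-pass. Source 2 includes in each sum a decaying combination of its future codewords. The relay therefore carries a component of each such codeword before it has decoded it.

We first describe one block by scalar variables. Fix $a\in(0,1)$, $\rho\in(-1,1)$, $\eta,q_1,q_2>0$ and reals $\sigma,\beta,v_2,v_R$. Put
\[
q=q_1+q_2,\qquad g=\bar a/a-\sigma,\qquad \ell=\eta(1+a\rho)/\bar a.
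\]
Take independent centered Gaussians $G^{(i)},F^{(i)}$ of variance $q_i$ ($i=1,2$) and $E,D,\Xi^+$ of variance one. Let $G=G^{(1)}+G^{(2)}$, $F=F^{(1)}+F^{(2)}$, and
\begin{equation}
\begin{aligned}
&\Xi=\bar\rho E+\rho\Xi^+,\qquad M=F+\eta\Xi,\qquad S=G+\ell\Xi^+,\\
&X_1=G^{(1)}+\sigma F^{(1)},\qquad X_R=gM+v_RD,\\
&X_2=G^{(2)}+\sigma(F^{(2)}+\eta\Xi)+\ell\Xi^++\beta E+v_2D.
\end{aligned}\label{eq:inputs}
\end{equation}
Here $M$ is the relay's memory and $S$ is the sum it decodes. The outputs satisfy
\begin{align}
Y'&:=Y_R-\sigma M-v_2D=S+\beta E+Z_R,\nonumber\\
Y_D&=(aG+\bar aF)/a+T+Z_D,\label{eq:YD}
\end{align}
where $T=(\bar a/a)\eta\Xi+\ell\Xi^++\beta E+(v_2+v_R)D$. Define
\begin{gather*}
\nu_R=\Var(S|M,Y',E),\qquad\nu_D=\Big(\frac1q+\frac1{a^2kN}\Big)^{-1},\qquad\nu=\max(\nu_R,\nu_D),\\
R_E=\min\Big\{I(E;M,Y'),\ C\Big(\frac{\Var T}{q/a^2+kN}\Big)\Big\}.
\end{gather*}

\begin{theorem}[Rates of the lattice scheme]
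\label{thm:scheme}
Suppose that the inputs \eqref{eq:inputs} meet the power constraints, that $\nu\le q_1q_2/q$, and that either (i) $\rho=-a$, or (ii) $T$ is a multiple of $J=\bar\rho\,\Xi-\rho D$. Then
\[
\Big(\frac12\log\frac{q_1}{\nu},\ \ \frac12\log\frac q{q_1}+R_E\Big)\in\mathcal C_N.
\]
\end{theorem}

\begin{proof}
{\bf Codebook construction:} Choose $q_s\in(q_1q_2/q,\min(q_1,q_2))$ and $\nu'\in(\nu,q_s)$. Lemma \ref{lem:chain} gives lattices $\Lambda_1,\Lambda_2\subseteq\Lambda_s\subseteq\Lambda_c$ of levels $q_1,q_2,q_s,\nu'$. Let $\Lambda_0$ be Rogers good of level $q$.

There are $B$ main blocks of length $n$. In block $b$, source 1 maps its message one-to-one to $t_{1b}\in\Lambda_c\cap\mathcal V_1$, at rate $\frac12\log(q_1/\nu')+o(1)$. Source 2 has two messages. The first, of rate $R'<\frac12\log(q_2/q_s)$, selects $t_{2b}$ from a codebook drawn i.i.d.\ uniformly from $\Lambda_c\cap\mathcal V_2$. The second, $w_b$, of rate $R''<R_E$ (or rate zero if $R_E=0$), selects $E_b$ and $V_b$ from two independent standard Gaussian codebooks. The messages $w_0$ and $w_B$ are fixed. Let $D_b=V_{b-1}$ in case (i) and $D_b=E_{b-1}$ in case (ii).

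The codebooks of different blocks are independent. All nodes share independent dithers $U_0,U_{1b},U_{2b}$, uniform on $\mathcal V_0,\mathcal V_1,\mathcal V_2$, and a standard Gaussian vector $\Xi_{B+1}$.

{\bf Encoding:} Source 2 computes $\Xi_b=\bar\rho E_b+\rho\Xi_{b+1}$ for $b=B,\dots,0$. The sources form
\begin{align*}
G^{(1)}_b&=(t_{1b}+U_{1b})\bmod\Lambda_1,& F^{(1)}_1&=0,\\
G^{(2)}_b&=(t_{2b}+U_{2b}-\ell\Xi_{b+1})\bmod\Lambda_2,& F^{(2)}_1&=(U_0-\eta\Xi_1)\bmod\Lambda_0,
\end{align*}
and $F^{(i)}_{b+1}=\bar aG^{(i)}_b-aF^{(i)}_b$. In block $b$ the nodes send \eqref{eq:inputs}, with subscript $b$ throughout and $\Xi^+=\Xi_{b+1}$.

We add some auxiliary blocks. The vector $M_1$ lies in $\Lambda_0+U_0$ and has norm $O(\sqrt n)$ with high probability. Since $\Lambda_0$ has covering radius $O(\sqrt n)$, a volume count leaves $2^{O(n)}$ possibilities. Source 2 first sends $M_1$ to the relay with a point-to-point code, in a number of blocks independent of $B$. After block $B$, the sources send $F^{(i)}_{B+1}/a$ together in one block. In case (ii), where $T=\gamma J$, source 2 sends $\gamma\Xi_0$ in one more block.

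By the crypto lemma, the vectors $G^{(i)}_b$ and $F_1$ are uniform on their Voronoi regions and independent of each other, the messages, the codebooks and $\Xi_{B+1}$. So Lemma \ref{lem:model} applies. Put $O_b=aG_b+\bar aF_b$. Each map $(G_b,F_b)\mapsto(O_b,F_{b+1})$ is orthogonal, and hence so is
\begin{equation}
(G_1,\dots,G_B,F_1)\mapsto(O_1,\dots,O_B,F_{B+1}). \label{eq:orth}
\end{equation}
In the Gaussian model, every $F_b$ therefore has variance $q$, and the $O_b$ are independent with variance $q$.

{\bf Relay decoding:} We analyze each step assuming that earlier steps succeeded. At the start of block $b$ the relay knows $M_b$ and $D_b$, so it can transmit and can form $Y'_b$. It decodes $w_b$ from $(M_b,Y'_b)$ by rule (G). It then recovers $S_b\in\Lambda_c+U_{1b}+U_{2b}$ by rule (L), since $\nu_R<\nu'$. By the choice of $\ell$, its next memory is
\[
M_{b+1}=\bar aS_b-a(M_b-\eta\bar\rho E_b).
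\]

{\bf Destination decoding:}

1. The destination first decodes all $w_b$, treating $O_b/a+Z_{D,b}$ in \eqref{eq:YD} as white noise of variance $N_0=q/a^2+kN$.

In case (i) the coefficient of $\Xi^+$ in $T$ vanishes, so $T_b=\gamma_1E_b+\gamma_2V_{b-1}$. Decode backwards. Given $w_{b+1}$, rule (G) applied to blocks $b$ and $b+1$ recovers $w_b$ at rates below
\[
C\big(\gamma_2^2/N_0\big)+C\big(\gamma_1^2/(\gamma_2^2+N_0)\big)=C(\Var T/N_0).
\]
In case (ii) each map $(\Xi_b,E_{b-1})\mapsto(J_b,\Xi_{b-1})$ is orthogonal. Hence so is $(E_0,\dots,E_{B-1},\Xi_B)\mapsto(J_1,\dots,J_B,\Xi_0)$. Applying its inverse to the received blocks gives each $\gamma E_b$ in independent noise of variance at most $N_0$. Rule (G) gives the same rate.

2. The destination subtracts all $T_b$, multiplies by $a$ and inverts \eqref{eq:orth}. This gives each $G_b$ in Gaussian noise of variance $a^2kN$. The coset $\Lambda_c+U_{1b}+U_{2b}-\ell\Xi_{b+1}$ of $G_b$ is now known. Since $\nu_D<\nu'$, rule (L) recovers $G_b$.

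3. To split $G_b$ we use the list decoder of \cite{SD}. The vector $G^{(2)}_b-(q_2/q)G_b$ has variance $q_1q_2/q<q_s$ in the Gaussian model. So with high probability $G_b^{(2)}$ is on the list
\[
(\Lambda_c+U_{2b}-\ell\Xi_{b+1})\cap\big((q_2/q)G_b+\mathcal V_s\big),
\]
which has $\Vol(\mathcal V_s)/\Vol(\mathcal V_c)$ points. The codeword of a wrong message is independent of the list given the coset, and is uniform on $\Vol(\mathcal V_2)/\Vol(\mathcal V_c)$ points. It lies on the list with probability at most $(q_s/q_2)^{n/2}e^{o(n)}$. By the choice of $R'$, the destination finds the first message of source 2, and then $G_b^{(1)}$ and $t_{1b}$.

{\bf Power and rates:} In the Gaussian model, $\Var F^{(i)}_b\to q_i$ geometrically. So the expected energy of node $j$ is at most $n(BP_j+O(1))$, with $O(1)$ independent of $B$ and $n$. Append $O(1)$ silent blocks. By a Chernoff bound and Lemma \ref{lem:model}, the energy budgets are then exceeded with vanishing probability. A node about to exceed its budget falls silent, and we count this as an error. For fixed $B$ there are finitely many steps, so some realization of the shared randomness has vanishing error probability. Let $n\to\infty$, then $B\to\infty$, $\nu'\downarrow\nu$ and $q_s\downarrow q_1q_2/q$.
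\end{proof}

\subsection{The capacity region for a strong relay}

\begin{theorem}[The capacity region to within $O(N)$]
\label{thm:pent}
Suppose that $\min(P_1,P_2)\ge2N$ and
\begin{equation}
\big(\max(P_1,P_2)+2N\big)\big(1+\kappa+\kappa\sqrt k\big)^2\le s^*. \label{eq:strong}
\end{equation}
Then
\[
\Big\{(R_1,R_2)\ge0:\ R_i\le\frac12\log\frac{P_i}N,\ R_1+R_2\le C_\Sigma\Big\}\subseteq\mathcal C_N\subseteq\mathcal P_N.
\]
\end{theorem}

\begin{proof}
{\bf Parameters:} Take $q_1=P_1$, $q_2=2N$, $\sigma=0$ and $\rho=-a$, so that $g=\bar a/a$ and $\ell=\eta\bar a$. For $a\in[k^{-1/2},1]$, let $\eta^2$ be the larger solution of
\begin{equation}
(q+\eta^2)\Big((1+\kappa)^2+\frac{\kappa^2q}{a^2\eta^2}\Big)=s^*. \label{eq:eta}
\end{equation}
The minimum of the left side over $\eta$ is $q(1+\kappa+\kappa/a)^2$. By \eqref{eq:strong} the solution exists, and it is continuous in $a$. Set
\[
\beta=a\eta+\frac{\kappa(q+\eta^2)}{a\eta},\qquad v_R^2=P_R-g^2(q+\eta^2),\qquad v_2=\kappa v_R.
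\]
Here $v_R^2\ge0$, because $g^2\le k-1$, while \eqref{eq:eta} and \eqref{eq:sstar} give $q+\eta^2\le s^*/(1+\kappa)^2=P_R/(k-1)$.

{\bf Powers:} Direct calculation gives
\begin{align*}
\operatorname{Cov}(S+\beta E,M)&=\eta\bar a(\beta-a\eta)=\kappa g\Var M,\\
\Var(S+\beta E)&=(1+2\kappa)(q+\eta^2)+\frac{\kappa^2(q+\eta^2)^2}{a^2\eta^2}.
\end{align*}
Subtracting $\kappa^2g^2(q+\eta^2)$ from the last expression gives the left side of \eqref{eq:eta}. So $X_1+X_2-\kappa X_R$ is independent of $(M,D)$ and has variance $s^*$. Hence $\Var(X_1+X_2)=P$, and all three power constraints hold with equality. Moreover
\[
q/a^2+\Var T=\Var(X_1+X_2+X_R)=ks^*.
\]

{\bf Rates:} By the last identity, the second term in $R_E$ equals $C_\Sigma-\frac12\log(q/\nu_D)$. For the first term, let
\[
m=\Var(S|M,E)=\frac{q(q+\eta^2)}{q+a^2\eta^2},\qquad\text{so that}\qquad\nu_R=\Big(\frac1m+\frac1N\Big)^{-1}.
\]
The chain rule gives
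\[
I(E;M,Y')=\frac12\log\frac mq+\frac12\log\frac{s^*+N}{m+N}=C_\Sigma-\frac12\log\frac q{\nu_R}.
\]
At $a=k^{-1/2}$ we have $\nu_D<\nu_R$, since $m>q$. At $a=1$ we have $\nu_D>\nu_R$, since $m=q$ and $k>1$. Choose an intermediate $a$ with $\nu_D=\nu_R$. Then $\nu<N\le q_1q_2/q$, and Theorem \ref{thm:scheme} gives a pair with $R_1>\frac12\log(P_1/N)$ and $R_1+R_2=C_\Sigma$. Exchange the sources and time-share.
\end{proof}

\begin{remark}
As $P_R\uparrow(k-1)P$, we have $\kappa\to0$ and $s^*\to P$. So for every $P_1,P_2,k$, condition \eqref{eq:strong} holds on an interval of relay powers once $N$ is small. For example, $k=4$, $P_1=P_2=14$ and $P_R=64$ give $\kappa=1/8$ and $s^*=27$, and the theorem applies for $N\le0.14$.
\end{remark}

\subsection{The cut-set boundary for a weak relay}

\begin{theorem}[Approaching the arc]
\label{thm:arc}
Assume \eqref{eq:weak} and let $r\in(r_0,r^*]$. Suppose that
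\begin{equation}
\rho:=\frac{r\sqrt{kp}}{\sqrt{k-1}\,r_1\tau-r\sqrt p}\in(0,1)\qquad\text{and}\qquad\frac{\tau^2\bar\rho^{\,4}}{p+\tau^2\rho^2\bar\rho^{\,2}}\ge\frac{s-p}p. \label{eq:arccond}
\end{equation}
Then $d_N(r)=O(N)$ as $N\to0$. If $P_R\le(k-1)P_1$, then \eqref{eq:arccond} holds for all sufficiently small $r>0$.
\end{theorem}

\begin{proof}
Take $a=k^{-1/2}$, $q_1=p-2N$, $q_2=2N$, and
\[
\sigma=\frac u{\sqrt p},\quad \eta=\frac{r\bar\rho\sqrt p}{r_1},\quad\beta=\tau\bar\rho^{\,2},\quad v_2=-\rho\sqrt{P_2},\quad v_R=-\rho r.
\]
The equation for $u$ gives $g=r_1/\sqrt p$. The definition of $\rho$ says that $r(1+a\rho)=\rho\bar ag\tau$, so $\ell=\tau\rho\bar\rho$. Substituting in \eqref{eq:inputs},
\[
X_2=G^{(2)}+\sigma F^{(2)}+\sqrt{P_2}\,J,\qquad X_R=gF+rJ,\qquad T=(\sqrt{P_2}+r)J.
\]
Thus case (ii) applies. For $p\ge4N$ we have $\nu\le N\le q_1q_2/q$. The rates of Theorem \ref{thm:scheme} satisfy
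\[
R_1\ge\frac12\log\frac{p-2N}N,\qquad R_2\ge\min\Big\{C\Big(\frac{\beta^2}{p+\ell^2+N}\Big),\ C\Big(\frac{s-p}{p+N}\Big)\Big\}.
\]
By \eqref{eq:arccond}, these fall short of $A_N(r)$ by $O(N)$.

Source 1 and the relay meet their power constraints, but source 2 uses power $P_2+2N(1+\sigma^2)$. To correct this, design the code for noise level $N'=NP_2/(P_2-2N(1+\sigma^2))$ and multiply all signals by $\sqrt{N/N'}$. All constraints then hold, at a further rate loss of $O(N)$.

Finally, let $P_R\le(k-1)P_1$, so that $r_0=0$. As $r\downarrow0$ we have $\rho\downarrow0$, $\tau^2\to P_2$ and $s-p\to P_2/k<P_2$. This gives \eqref{eq:arccond}.
\end{proof}

\begin{remark}
For $k=4$ and $P_1=P_2=P_R=1$, numerical evaluation gives $r^*\approx0.40$, and \eqref{eq:arccond} holds up to about $r=0.28$.
\end{remark}

\subsection{Comparison to existing rate regions}

The DF region \cite{KGG,SMP} uses laws under which, given $Q$, the pairs $(U_1,X_1)$ and $(U_2,X_2)$ are independent and $X_R$ depends only on $(U_1,U_2)$. Its constraints are
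\[
\sum_{i\in\mathcal S}R_i\le\min\{I(X_{\mathcal S};Y_R|X_{\mathcal S^c},X_R,U_1,U_2,Q),\ I(X_{\mathcal S},X_R;Y_D|X_{\mathcal S^c},U_{\mathcal S^c},Q)\}.
\]

\begin{proposition}[Earlier schemes]
\label{prop:DF}
The region of \cite[Theorem 10]{SD} lies in the DF region. As $N\to0$, the DF region stays a positive distance from the point $(C(P_1/N),C_\Sigma-C(P_1/N))$. Under \eqref{eq:weak}, the same holds for $A_N(r)$, for each $r\in(r_0,r^*]$.
\end{proposition}
\begin{proof}
The region of \cite{SD} is obtained by time-sharing between pairs with
\[
R_1\le C\Big(\frac{P_1}{P_2+P_R+kN}\Big),\qquad R_2\le\min\Big\{C\Big(\frac{P_2}N\Big),C\Big(\frac{P_2+P_R}{kN}\Big)\Big\}
\]
and the corresponding pairs with the sources exchanged. These satisfy the DF constraints for constant $U_1,U_2$ and independent Gaussian inputs.

Now center any DF law given $Q$, and put $H=\EE[X_R|U_2,Q]$ and $F=X_R-H$. Let $x=N(2^{2R_1}-1)$ and $y=N(2^{2(R_1+R_2)}-1)$. The Gaussian entropy bound gives, in the $L^2$ norm and for all reals $c_1,c_2$,
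\begin{align*}
x&\le\|X_1-c_1F\|^2,& y&\le\|X_1-c_1F\|^2+\|X_2-c_2H\|^2,\\
kx&\le\|X_1+F\|^2,& ky&\le\|X_1+X_2+X_R\|^2.
\end{align*}
If $(x,y)\to(p,s)$, then every term of \eqref{eq:id} tends to zero. Taking $c_1=\kappa_1$ and $c_2=1/\lambda$ gives $s\le p$, which is false.

If $(x,y)\to(P_1,s^*)$, the first inequality forces $\langle X_1,F\rangle\to0$. The two in the second row then give $\|F\|^2\ge(k-1)P_1-o(1)$ and $\langle X_2,H\rangle\ge\kappa P_R-o(1)$. So $\|H\|^2$ stays below $P_R$ by a constant, and $y\le P-\langle X_2,H\rangle^2/\|H\|^2$ stays below $s^*$ by a constant. This is again a contradiction.
\end{proof}

The differences can be small in bits. In the example following Theorem \ref{thm:pent}, DF with $R_1=C(P_1/N)$ loses about $0.02$ bit of sum rate.

\section{Converses: Limits on All Codes}

In this section we assume \eqref{eq:weak}, and signals are vectors over the full blocklength $n$. Write $\langle A,B\rangle=\frac1n\EE A^TB$ and $\|A\|^2=\langle A,A\rangle$. Let $A^{<t}=(A_1,\dots,A_{t-1})$, and let
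\[
\ep(A|\Omega)=\frac{2^{2h(A|\Omega)/n}}{2\pi e}
\]
be the entropy power given side information $\Omega$. We call $\Psi$ {\it predictable from $A$ given $\Omega$} if each $\Psi_t$ is a function of $(A^{<t},\Omega)$.

\subsection{Codes close to the arc}

\begin{lemma}[Prediction]
\label{lem:pred}
If $\Psi$ is predictable from $A$ given $\Omega$, then $\ep(A|\Omega)=\ep(A-\Psi|\Omega)\le\|A-\Psi\|^2$, and
\begin{equation}
\langle A,\Psi\rangle^2\le\|\Psi\|^2\big(\|A\|^2-\ep(A|\Omega)\big). \label{eq:pred}
\end{equation}
\end{lemma}
\begin{proof}
Given $\Omega$, the pasts of $A$ and $A-\Psi$ determine each other. The chain rule gives the equality, and the Gaussian entropy bound gives the first inequality. Apply it to $c\Psi$ and minimize over $c$.
\end{proof}

Fix $r\in(r_0,r^*]$. We call a code {\it $d$-good} if its source signals have zero mean and
\[
\tfrac1nI(W_1;Y_D|W_2)\ge C(p/N)-d,\qquad\tfrac1nI(W_2;Y_D)\ge C(s/N)-C(p/N)-d.
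\]
By Fano's inequality, a $d$-good code exists for each $d>d_N(r)$. Zero mean costs nothing, since the receivers can add the means back. Put
\[
H=\EE[X_R|W_2],\qquad F=X_R-H.
\]
Then $X_1$ and $F$ are orthogonal to every function of $W_2$, so Lemma \ref{lem:id} applies. Implied constants below depend only on $P_1,P_2,P_R,k$ and $r$.

\begin{lemma}[Stability]
\label{lem:stab}
For a $d$-good code with $d,N\le1$, each of the seven terms of \eqref{eq:id} is $O(d)$ in absolute value.
\end{lemma}
\begin{proof}
By degradedness, the two information bounds also hold with $Y_R$ in place of $Y_D$. We have $h(Y_R|W_1,W_2)=h(Z_R)$ and, by the chain rule, $h(Y_D|W_1,W_2)\ge h(Z_D)$. With Lemma \ref{lem:pred} this gives
\begin{equation}
\begin{aligned}
(p+N)2^{-2d}&\le\ep(Y_R|W_2)\le\|X_1-\kappa_1F\|^2+N,\\
k(p+N)2^{-2d}&\le\ep(Y_D|W_2)\le\|X_1+F\|^2+kN,\\
k(s+N)2^{-4d}&\le\ep(Y_D)\le\|X_1+X_2+X_R\|^2+kN,\\
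(s+N)2^{-4d}&\le\ep(Y_R).
\end{aligned}\label{eq:eps}
\end{equation}
So the first three terms of \eqref{eq:id} are at least $-O(d)$. The others are nonnegative, and the sum is zero.
\end{proof}

\subsection{The order $N$ cannot be improved}

\begin{theorem}[A gap at every point of the arc]
\label{thm:orderN}
Assume \eqref{eq:weak}. For every $r\in(r_0,r^*]$,
\[
\liminf_{N\to0}\,d_N(r)/N>0.
\]
In particular, $d_N(r)=\Theta(N)$ whenever \eqref{eq:arccond} also holds.
\end{theorem}

\begin{proof}
Consider a $d$-good code with $d,N\le1$. The vector $\tilde Z=Z_R-Z_D/k$ is independent of $Z_D$ and has variance $\tilde N=(1-1/k)N$. Let $\tilde H=\EE[X_R|W_2,\tilde Z]$.

Revealing $\tilde Z$ does not reduce the information about $W_1$, and $h(Y_D|W_1,W_2,\tilde Z)\ge h(Z_D)$. Also $\EE[X_1+F|W_2,\tilde Z]=\tilde H-H$. Therefore
\[
k(p+N)2^{-2d}\le\ep(Y_D|W_2,\tilde Z)\le\|X_1+F\|^2-\|\tilde H-H\|^2+kN.
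\]
Lemma \ref{lem:stab} now gives $\|\tilde H-H\|^2=O(d)$, and hence $\|X_2-\tilde H/\lambda\|^2=O(d)$.

Write $Y_R=(X_2+\tilde Z)+(X_1+Z_D/k)$. The second summand is independent of $(W_2,\tilde Z)$. So $\tilde H$ is predictable from $X_2+\tilde Z$, and
\[
I(W_2;X_2+\tilde Z)\ge I(W_2;Y_R)\ge I(W_2;Y_D).
\]
By Lemma \ref{lem:pred},
\[
\tilde N\,\frac{s+N}{p+N}\,2^{-2d}\le\ep(X_2+\tilde Z)\le\|X_2-\tilde H/\lambda\|^2+\tilde N=\tilde N+O(d).
\]
Since $s>p$, this forces $d$ to be at least a positive constant times $N$.
\end{proof}

\subsection{A gap that does not vanish}

We now work with sequences of codes and write $A\approx B$ if $\|A-B\|\to0$. We call $A$ {\it nearly Gaussian given $\Omega$}, with variance $v>0$, if $\|A\|^2\to v$ and $\ep(A|\Omega)\to v$. Equivalently, the conditional divergence of $A$ from $\mathcal N(0,vI)$ is $o(n)$.

\begin{lemma}[Gaussianization]
\label{lem:gauss}
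(a) Let $A$ be nearly Gaussian given $\Omega$, with variance $v$ and a positive conditional density. Apply to each $A_t$ the increasing map that takes its law given $(A^{<t},\Omega)$ to $\mathcal N(0,v)$. The resulting vector $\Gamma$, called the Gaussianization of $A$, has law $\mathcal N(0,vI)$, is independent of $\Omega$, and satisfies $\Gamma\approx A$. Given $\Omega$, the map $A\mapsto\Gamma$ and its inverse are causal.

(b) If $A\approx\Gamma\sim\mathcal N(0,vI)$ under some coupling, then $A$ plus independent $\mathcal N(0,I)$ noise is nearly Gaussian.
\end{lemma}
\begin{proof}
Talagrand's inequality \cite{Tal} says that the monotone coupling of a law $\pi$ on $\mathbb R$ with $\mathcal N(0,v)$ has mean squared error at most $2vD(\pi\|\mathcal N(0,v))$, in nats. Apply it to each conditional law and use the chain rule to get $\Gamma\approx A$. The rest of (a) holds by construction. In (b), convexity bounds the divergence from $\mathcal N(0,(v+1)I)$ by $\frac n2\|A-\Gamma\|^2$ nats.
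\end{proof}

\begin{theorem}[The cut-set bound is not asymptotically tight]
\label{thm:gap}
Assume \eqref{eq:weak}. Then
\[
\liminf_{N\to0}\,d_N(r)>0
\]
for $r=r^*$ and for all $r<r^*$ sufficiently close to $r^*$.
\end{theorem}

The idea is that, at the maximal sum rate, $\kappa X_R$ must be the relay's best prediction of its next observation. This forces $F$ to depend continuously on the signal of source 1. Continuity then lets the relay build a better prediction.

\begin{proof}
The map $r\mapsto A_N(r)$ is continuous uniformly in $N$, so it suffices to treat $r=r^*$. Suppose that there is a sequence of $d$-good codes with $N\to0$ and $d\to0$.

{\bf Step 1: Nearly Gaussian signals.} Put $\mu=\kappa-\kappa_1$. By \eqref{eq:c}, $\mu=r\tau/P_R>0$. Define
\[
L=X_1+Z_R-\kappa_1F,\qquad T=X_2-\kappa_1H,\qquad S=Y_R-\kappa_1X_R=L+T,
\]
and
\begin{equation}
\tilde Y=Y_R-\kappa X_R=L-\mu F+(T-\mu H). \label{eq:Yt}
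\end{equation}
The pasts of $Y_R$, $S$ and $\tilde Y$ determine one another. In particular $X_R=\phi(S)$ for a strictly causal map $\phi$, and $F=\phi(L+T)-H$ is a function of $(L,W_2)$.

By Lemma \ref{lem:stab}, all powers tend to their constraints, $H\approx\lambda X_2$, and $\|F\|\to r_1$. Also $\langle X_1+X_2,X_R\rangle\to\kappa P_R$ by \eqref{eq:sstar}, so $\|\tilde Y\|^2\to s^*$. Together with \eqref{eq:eps} and Lemma \ref{lem:pred}, this shows:
\begin{itemize}
\item $L$ and $X_1+F+Z_D$ are nearly Gaussian given $W_2$, with variances $p$ and $kp$;
\item $\tilde Y$ and $Y_D$ are nearly Gaussian, with variances $s^*$ and $ks^*$.
\end{itemize}
Note that $T\approx(\tau/\sqrt{P_2})X_2$, with $\tau>0$.

{\bf Step 2: $F$ is continuous in $L$.} Call $L'$ a {\it copy} if $(W_2,L')$ has the law of $(W_2,L)$. Its joint law with $L$ is arbitrary. Put $F'=\phi(L'+T)-H$. We claim that there is a function $\omega$, with $\omega(\epsilon)\to0$ as $\epsilon\to0$, such that for $0<\epsilon<1$ and any sequence of copies,
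\begin{equation}
\limsup\|L'-L\|\le\epsilon\quad\Longrightarrow\quad\limsup\|F'-F\|\le\omega(\epsilon). \label{eq:cont}
\end{equation}

First let $\Delta=L'-L$, $\iota=\frac1nI(\Delta;L,W_2)$ and $\Psi=F'-F=\phi(S+\Delta)-\phi(S)$. The vector $\Psi$ is predictable from $\tilde Y$ given $\Delta$, and from $L$ given $(W_2,\Delta)$. Conditioning on $\Delta$ multiplies $\ep(\tilde Y)$ and $\ep(L|W_2)$ by at least $2^{-2\iota}$. Since $p<s^*$, \eqref{eq:pred} gives
\[
|\langle\tilde Y,\Psi\rangle|,\ |\langle L,\Psi\rangle|\le\|\Psi\|\sqrt{s^*(1-2^{-2\iota})+o(1)}.
\]
We have $\EE[\Psi|W_2]=0$. Also $\langle F,\Psi\rangle=-\frac12\|\Psi\|^2$, because $\|F'\|=\|F\|$. Taking the inner product of \eqref{eq:Yt} with $\Psi$ yields $\frac\mu2\|\Psi\|^2=\langle\tilde Y,\Psi\rangle-\langle L,\Psi\rangle$. Thus
\begin{equation}
\|F'-F\|\le\frac4\mu\sqrt{s^*(1-2^{-2\iota})}+o(1). \label{eq:infocont}
\end{equation}
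This holds for any two copies.

To deduce \eqref{eq:cont} we introduce a third copy. Let $\Gamma_0$ be the Gaussianization of $L$ given $W_2$. Put $\varrho=1-\epsilon$, and add to $\varrho\Gamma_0$ fresh Gaussian noise of variance $p(1-\varrho^2)$. Apply the inverse Gaussianization map to the result, obtaining a copy $L''$. Then
\[
I(L'';L,L'|W_2)=-\tfrac n2\log(1-\varrho^2),\qquad\|L''-L\|^2\to2p\epsilon.
\]
So $\ep(L''|L,L',W_2)\to p\epsilon(2-\epsilon)$. Let $K$ be either $L$ or $L'$, and put $\iota=\frac1nI(L''-K;K,W_2)$. Then
\[
2^{2\iota}\le\frac{\|L''-K\|^2}{\ep(L''|L,L',W_2)}\le\frac{(\sqrt{2p}+\sqrt\epsilon)^2}{p(2-\epsilon)}+o(1).
\]
The last fraction tends to one as $\epsilon\to0$. Apply \eqref{eq:infocont} to $(L,L'')$ and to $(L',L'')$, and use the triangle inequality. This proves \eqref{eq:cont}.

{\bf Step 3: Removing the dependence on $W_2$.} Let $A=X_1+Z_R$, which is independent of $W_2$. Put $\hat A_t=\EE[A_t|A^{<t}]$ and $L_0=A-\hat A$. Since $F$ is predictable from $A$ given $W_2$,
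\[
\|L\|^2=\|L_0\|^2+\|\hat A-\kappa_1F\|^2.
\]
But $\|L\|^2\to p$ and $\|L_0\|^2\ge\ep(L_0)=\ep(Y_R|W_2)\to p$. So $L_0$ is nearly Gaussian, $L\approx L_0$ and $F\approx\hat A/\kappa_1$. This step uses $\kappa_1>0$.

Let $\Gamma\sim\mathcal N(0,pI)$ be the Gaussianization of $L_0$. The vectors $A$ and $\Gamma$ determine each other causally. Hence $\hat A/\kappa_1=\psi(\Gamma)$ for a strictly causal map $\psi$, and
\[
L\approx\Gamma,\qquad F\approx\psi(\Gamma).
\]
Any $\mathcal N(0,pI)$ vector, taken with an independent $W_2$, determines a version of $A$ and hence of $L$ and $F$. Thus \eqref{eq:cont} gives, for any jointly distributed $\Gamma',\Gamma''$ that each have law $\mathcal N(0,pI)$,
\begin{equation}
\limsup\|\Gamma'-\Gamma''\|\le\epsilon\quad\Longrightarrow\quad\limsup\|\psi(\Gamma')-\psi(\Gamma'')\|\le\omega(\epsilon). \label{eq:contpsi}
\end{equation}

{\bf Step 4: Noise stability.} Let $\Gamma_\varrho$ be $\varrho\Gamma$ plus independent Gaussian noise of variance $p(1-\varrho^2)$. The Hermite expansion of $\psi$ gives
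\[
\Phi(\varrho):=\langle\psi(\Gamma),\psi(\Gamma_\varrho)\rangle=\sum_{j\ge0}b_j\varrho^j,\qquad b_j\ge0,\qquad\Phi(1)\to r_1^2>0.
\]
By \eqref{eq:contpsi} there is a fixed $\varrho_0\in(0,1)$ with $\Phi(\varrho_0)\ge\Phi(1)/2$ eventually. Jensen's inequality gives $\Phi(\varrho_0^m)\ge2^{-m}\Phi(1)$ for every integer $m\ge1$. Since $\Phi$ is nondecreasing,
\begin{equation}
\liminf\Phi(\theta)>0\quad\text{for every fixed }\theta\in(0,1). \label{eq:stab}
\end{equation}

{\bf Step 5: A better prediction.} We first show that enough added noise makes $T$ and $S$ nearly Gaussian. Let $Z_0\sim\mathcal N(0,kpI)$ be the Gaussianization of $X_1+F+Z_D$ given $W_2$. Then $Y_D\approx(1+\lambda)X_2+Z_0$. With $\zeta=\tau/(\sqrt{P_2}+r)$, we get $T+\zeta Z_0\approx\zeta Y_D$. Hence $T+\zeta Z_0$ can be coupled within $o(1)$ of an $\mathcal N(0,\zeta^2ks^*I)$ vector.

This is a property of the law of $T+\zeta Z_0$, and $Z_0$ is independent of $W_2$. So it persists when $Z_0$ is replaced by fresh noise with the same law. After this replacement, $S+\zeta Z_0\approx\Gamma+(T+\zeta Z_0)$ has independent summands on the right, and so can also be coupled within $o(1)$ of a white Gaussian vector. Let $Z^*$ be fresh white Gaussian noise of variance $\zeta^2kp+1$. By Lemma \ref{lem:gauss}(b), $T+Z^*$ and $S+Z^*$ are nearly Gaussian, with variances $v=\zeta^2ks^*+1$ and $p+v$.

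Put $\theta=\sqrt{p/(p+v)}$. Let $\Gamma'$ be the Gaussianization of $\theta(S+Z^*)$, let $V$ be that of $T+Z^*$, and set $\Gamma''=\theta(\Gamma+V)$. The vectors $\Gamma$ and $V$ are independent. So $(\Gamma,\Gamma'')$ has the law of $(\Gamma,\Gamma_\theta)$, and $\Gamma'\approx\Gamma''$. By \eqref{eq:contpsi},
\[
\Psi:=\psi(\Gamma')\approx\psi(\Gamma''),\qquad\|\Psi\|\to r_1.
\]
We take the inner product of each part of \eqref{eq:Yt} with this $\Psi$.
\begin{itemize}
\item $\Psi$ is predictable from $\tilde Y$ given $Z^*$, and from $L$ given $(W_2,Z^*)$. By \eqref{eq:pred}, $\langle\tilde Y,\Psi\rangle\to0$ and $\langle L,\Psi\rangle\to0$.
\item $\psi(\Gamma'')$ is predictable from $T+Z^*$ given $\Gamma$, and $\Gamma$ is independent of $T+Z^*$. So $\langle T+Z^*,\psi(\Gamma'')\rangle\to0$. Strict causality gives $\langle Z^*,\psi(\Gamma'')\rangle=0$. Hence $\langle T,\Psi\rangle\to0$. Since $H\approx(r/\tau)T$, also $\langle H,\Psi\rangle\to0$.
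\item $\langle F,\Psi\rangle=\Phi(\theta)+o(1)$.
\end{itemize}
It follows that $\mu\Phi(\theta)\to0$, which contradicts \eqref{eq:stab}.
\end{proof}

\begin{remark}
By Lemma \ref{lem:shape} and Theorem \ref{thm:gap}, for $P_R<(k-1)P$ the cut-set bound can be asymptotically tight on the whole region only when it equals $\mathcal P_N$. Theorem \ref{thm:pent} gives a range in which it is then tight.
\end{remark}

\section{Conclusion}

On the degraded Gaussian MARC, a relay that filters decoded lattice sums keeps the coherent gain and reaches rates that neither DF nor the scheme of \cite{SD} approaches. For a strong relay this determines the capacity region to within $O(N)$. For $P_R\le(k-1)P_1$, the distance from the cut-set boundary to the capacity region changes from order $N$ to order one along a single arc.

We have not located this transition, and the proof of Theorem \ref{thm:gap} gives no explicit constant. The limiting region also remains open for the relay powers at which the cut-set region is $\mathcal P_N$ but \eqref{eq:strong} fails. With independent noises, our converses do not cover relays that forward noise, such as Compress-and-Forward.

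\end{document}
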